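# The Battery Reserve Needed for Real-Time Voltage Regulation by Electric Vehicles: Tight Worst-Case Growth Orders on Linearized Feeders

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Electric Vehicles (EVs) can regulate feeder voltages if their owners set aside part of each battery as a reserve. A clairvoyant planner, who knows all future loads and plug-in times, can size this reserve by solving a dynamic optimal power flow (OPF) problem. This paper determines how much more reserve a real-time controller needs to meet exactly the same limits, in the worst case over all inputs and horizons. For lossless batteries on a linearized radial feeder with $N$ buses, the required factor has a bound that is independent of the resistances and the reserve sizes. Its worst case $\kappa_N$ satisfies $\log_2\log_2\kappa_N=N+O(\log N)$. With identical lines and identical reserves, the worst case is $2^{\Theta(N^2)}$, and a myopic quadratic penalty on the state of charge attains this order. Both lower bounds hold on a feeder without laterals, even against randomized controllers with perfect forecasts of any fixed length. Under nonlinear power flow, there is a feeder with two EVs on which no finite factor suffices.

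## 2 Introduction

Vehicle-to-grid technology allows a parked EV to support the voltage of its feeder. Unlike a generator, an EV must recover the energy that it supplies, and it may leave when it is needed. Voltage regulation by EVs is therefore a dynamic OPF problem. The authors in [1] proposed to treat it in real time. Their distributed Alternating Direction Method of Multipliers (ADMM) minimizes an instantaneous cost plus a quadratic penalty on the state of charge (SOC), with no sum over time. Their theorem concerns convergence of the optimizer. It leaves open whether instantaneous decisions can keep the voltages and the SOCs within limits whenever the dynamic OPF can, and how much extra battery this takes.

Earlier work addresses parts of this question. The authors in [2] bounded the average cost of a modified greedy storage controller under i.i.d. disturbances, and [3] treated voltage constraints by a related Lyapunov method. Competitive algorithms for utility maximization with storage in flow networks appear in [4], and the extra procurement cost caused by causality is studied in [5].

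The closest mathematical results come from queueing and hysteresis. Local balancing of one commodity is stable against an adversary even without spare capacity [6]. For wireless scheduling without spare capacity, finite and infinite sets of rates behave differently [7]. The Max-Weight policy can build exponentially long queues [8], although for a fixed service set it has a finite sensitivity to cumulative fluctuations [9]. Related finite constants are known for polyhedral reflection maps [10], [11]. The constants in [9]–[11] depend on the geometry of the constraints, and the example in [8] concerns one policy. To our knowledge, neither a bound independent of the network coefficients nor the optimal growth with the network size was known.

We obtain both for linear network models with lossless batteries. The main new tools are a penalty built by eliminating one battery at a time, and adversaries that make the voltage constraints perform arithmetic on the marginal values of stored energy. Section 3 defines the problem, and section 4 presents the controller. Section 5 gives the matching growth orders for radial feeders and the nonlinear example. Section 6 concludes, and the Appendix contains the proofs.

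## 3 Real-Time Regulation with Limited Energy: An Overview

Let us consider $n$ EVs operated in slots $t=1,\dots,T$ according to

$$s_t=s_{t-1}+p_t,\qquad s_0=0,\qquad p_t\in\mathcal K_t, \tag{1}$$

$$\mathcal K_t=\{p:\ \underline b_t\le A\omega\le\overline b_t\ \text{ for some }\omega=(p,\omega')\}, \tag{2}$$

where

- $s_t\in\mathbb R^n$ is the deviation of the stored energies from the owners' nominal plans, carried over between plug-in sessions;
- $p_t\in\mathbb R^n$ is the extra energy drawn in slot $t$;
- $\omega'$ collects any memoryless variables, such as reactive powers and line flows;
- $A$ is a fixed real matrix with $m$ rows and full column rank;
- the finite bounds $\underline b_t,\overline b_t$ encode the loads and the availability of the EVs.

The branch flow model of [1], linearized at a fixed operating point and with box limits, has this form.

The sequence of bounds is the *input*, and a schedule satisfying (1) is *feasible*. Given reserves $C_i>0$, let $\|s\|=\max_i|s_i|/C_i$. We write $|\cdot|$ for the Euclidean norm. An input is *admissible* if some feasible schedule $(p_t^*,s_t^*)$ has $\|s_t^*\|\le1$ for all $t$, that is, if the dynamic OPF is feasible.

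A *causal controller* chooses $p_t\in\mathcal K_t$, possibly at random, from the input up to slot $t$. The *reserve factor* is

$$\kappa=\inf_{\text{causal controllers}}\ \sup_{T,\ \text{admissible inputs}}\ \mathbb E\max_{t\le T}\|s_t\|. \tag{3}$$

## 4 A Real-Time Controller with a Coefficient-Free Guarantee

We retain the architecture of [1], in which a penalty on the SOC is minimized at every instant:

$$p_t\in\arg\min_{p\in\mathcal K_t}\Psi(s_{t-1}+p). \tag{4}$$

After rescaling so that $C_i=1$, we choose $\Psi$ by the following design principles:

(i) Collect in a finite set $H$ the elementary directions in which the network can exchange energy among the EVs.

(ii) Find a convex set $Z$ whose normals at nearby points never have opposite signs on a member of $H$.

(iii) Let $\Psi$ be the squared distance to $Z$, averaged over all possible states of the clairvoyant.

Sets with prescribed normals play a similar role in [10]. The essential point here is that the size of $Z$ can be bounded however degenerate $H$ is.

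**Theorem 1:** *For every model* (1)–(2) *and all positive reserves, there is a convex, continuously differentiable $\Psi$, depending only on $A$ and $C$, such that rule* (4) *satisfies*

$$\|s_t\|\le 2^{(m+1)2^n}$$

*at all times on every admissible input.*

The bound involves neither the entries of $A$, the reserves, nor the horizon. We do not claim that $\Psi$ can be evaluated efficiently.

## 5 Application to Radial Feeders

### 5.1 Branch Flow Model and EV Parameters

Consider a radial feeder with substation $0$ and buses $1,\dots,N$, each with one EV at unity power factor. The linearized branch flow model [12] gives

$$\underline v\mathbf 1\le v_t^o-Rp\le\overline v\mathbf 1,\qquad |p_i|\le\overline p\ \ (i\in S_t),\qquad p_i=0\ \ (i\notin S_t). \tag{5}$$

The input consists of the uncontrolled squared voltages $v_t^o$ and the set $S_t$ of plugged EVs. Both are arbitrary. The entry $R_{ij}$ is proportional to the resistance shared by the paths from the substation to $i$ and to $j$.

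The band $\underline v<\overline v$ and the rating $\overline p>0$ are fixed, and our results hold for all their values. We may therefore normalize the overall scales of $R$ and $C$. A *path feeder* has no laterals, so $R_{ij}=\min(x_i,x_j)$ with $0<x_1<\dots<x_N$.

### 5.2 Arbitrary Lines and Reserves

Let $\kappa_N$ be the supremum of (3) over all models (5) with positive resistances and reserves.

**Theorem 2:** *For $N\ge11$,*

$$2^{\,2^{N-10}-8}\ \le\ \kappa_N\ \le\ 2^{(2N+1)2^N}.$$

*Hence $\log_2\log_2\kappa_N=N+O(\log N)$. The lower bound holds on a path feeder with identical reserves and suitable resistances. It also holds on a path feeder with identical lines and suitable reserves.*

In both proofs, one additional EV roughly squares the factor. The lower bound uses resistances or reserves whose ratios are doubly exponential in $N$. We next remove all such disparity.

### 5.3 Identical Lines and Reserves

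Let $C_i=1$. Consider the sampled form of the instantaneous problem in [1], solved exactly in each slot:

$$p_t\in\arg\min_{p\in\mathcal K_t}\ f_t(p)+\gamma|s_{t-1}+p|^2. \tag{6}$$

Here $\gamma>0$, and the operating cost $f_t$ is $G$-Lipschitz on $\mathcal K_t$.

**Theorem 3:** *Consider model* (5) *with identical lines and unit reserves.*

*(a) On every radial feeder and every admissible input, rule* (6) *satisfies*

$$\|s_t\|\le1+\Big(\sqrt N+\frac G{2\gamma}\Big)\big(6N4^N\big)^N.$$

*(b) On the path feeder with $N\ge28$,*

$$\kappa\ge\frac{3^{k^2}}{72N^4},\qquad k=\Big\lfloor\frac{N-2}{26}\Big\rfloor.$$

*Thus the worst-case reserve factor in this class is $2^{\Theta(N^2)}$, and rule* (6) *attains this order when $G/\gamma$ is bounded.*

The limits on the individual EVs are essential in (b). Suppose that all EVs on this feeder stay plugged in and have no ratings. Each coordinate of $Rs_t$ can then be moved as close to zero as the band allows. The error $(Rs_t-Rs_t^*)_i$ increases only when $(Rs_t)_i\le0$, and decreases only when $(Rs_t)_i\ge0$. Its modulus therefore never exceeds $\max_t|(Rs_t^*)_i|\le N^2$. The rows of $R^{-1}$ have absolute sums at most $4$, so the factor drops to at most $8N^2$.

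### 5.4 Nonlinear Power Flow

Take the path $0$–$1$–$2$ with unit resistances, no reactance, no reactive power, voltages in phase, and $V_0=1$. With uncontrolled loads $P_t^d$ as the input, replace the voltage constraint in (5) by the exact equations

$$p_1+P^d_{t,1}=V_1(1-2V_1+V_2),\qquad p_2+P^d_{t,2}=V_2(V_1-V_2),\qquad V_1,V_2\in[0.95,1.05]. \tag{7}$$

**Theorem 4:** *In model* (7) *with unit reserves, there is $c>0$ such that, for all sufficiently large $T$, every causal controller has $\mathbb E\max_t\|s_t\|\ge cT^{1/3}$ on some admissible input of length $T$.*

The same exponent, also caused by curvature, is known in pursuit with imprecise observations [13].

## 6 Conclusion

On linearized feeders with lossless batteries, extra reserve can replace foresight, by a factor that depends only on the number of buses. In the worst case this factor is doubly exponential. With identical lines and reserves it is $2^{\Theta(N^2)}$, and the quadratic SOC penalty is optimal up to the constant in the exponent.

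The lower bounds use exact voltage limits, adversarial plug-in patterns and extremely long inputs, so they do not predict the reserve needed on a typical day. They show that any polynomial guarantee must rest on a further assumption, such as a bounded horizon, a voltage tolerance or a statistical model.

## A Appendix

Throughout, $\tilde s_t=s_t-s_t^*$ is the error state and $\mathbf e_i$ is the $i$th unit vector.

### A.1 Proof of Theorem 1

A nonzero vector of a subspace is *elementary* if its support is minimal. Elementary vectors with equal supports are proportional. By [14], every vector of the subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of that vector.

Apply this to the range of $A$. For each line of vectors $\omega$ with $A\omega$ elementary and nonzero $p$-part, put one such $p$-part in $H$. Then $H$ has at most $2^m$ members. Decomposing $A(\omega-\omega^*)$ shows that, for $p,p^*\in\mathcal K_t$,

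$$p-p^*=\sum_jh^j,\qquad p-\epsilon h^j\in\mathcal K_t\quad(0\le\epsilon\le1), \tag{8}$$

where each $h^j$ is a multiple of a member of $H$. Indeed, removing part of one summand leaves every row between its values at $\omega$ and $\omega^*$.

We call $\theta$, possibly zero, a *normal* of $Z$ at $z$ if $z$ maximizes $\theta^Tz$ over $Z$.

**Lemma 1:** Let $H\subset\mathbb R^n\setminus\{0\}$ have at most $M$ members, where $M\ge1$. There is a compact convex set $Z\ni0$, contained in the ball of radius $4^{n-1}M^{2^n-2}$ about $0$, with the following property. If $\theta,\theta'$ are normals at $z,z'\in Z$ and $|z-z'|\le1$, then $(\theta^Th)(\theta'^Th)\ge0$ for all $h\in H$.

*Proof.* If $H$ is empty, take $Z=\{0\}$. If $n=1$, take $Z=[-1,1]$. Otherwise we use induction on $n$.

Normalize the members of $H$ to unit length. As in [15], choose signs $\epsilon_h$ that maximize the length of $u=\sum_h\epsilon_hh$. Flipping one sign cannot increase this length, so $\epsilon_hu^Th\ge1$ for every $h$. Also $|u|\le M$. Take $u/|u|$ as the first axis of an orthonormal basis. Each $h$ can then be rescaled to the form $(1,g)$ with $|(1,g)|\le M$.

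Apply the induction hypothesis in $\mathbb R^{n-1}$ to the at most $M^2$ nonzero differences $g-g'$, and call the resulting set $Z'$. Define

$$Z=\Big\{\sum_g\tau_g(1,g)+\big(0,(1+2M^2)w\big):\ |\tau_g|\le1,\ w\in Z'\Big\}.$$

Its radius is at most $4M^2\cdot4^{n-2}(M^2)^{2^{n-1}-2}=4^{n-1}M^{2^n-2}$.

Represent $z,z'$ by $(\tau,w)$ and $(\tau',w')$, and write $\theta=(\alpha,\eta)$ and $\theta'=(\alpha',\eta')$. A linear function is maximized separately on each summand. Hence $\eta$ is a normal of $Z'$ at $w$, and $\tau_g$ equals the sign of $\alpha+\eta^Tg$ whenever this number is nonzero. The same holds with primes.

The last $n-1$ coordinates of $z-z'$ give $(1+2M^2)|w-w'|\le1+2M^2$. By induction, $\eta$ and $\eta'$ never rank two of the vectors $g$ in strictly opposite orders.

Suppose that $\alpha+\eta^Tg_0>0>\alpha'+\eta'^Tg_0$ for some $g_0$. If $\eta^Tg\ge\eta^Tg_0$, then $\tau_g=1$. Otherwise $\eta'^Tg\le\eta'^Tg_0$, and so $\tau'_g=-1$. Thus $\tau_g\ge\tau_g'$ for every $g$, with a difference of $2$ at $g_0$. The first coordinate of $z-z'$ is then at least $2$, a contradiction. ■

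Now rescale so that $C_i=1$. Take $Z$ from Lemma 1 with $M=2^m$, and set

$$V(s)=\tfrac12\operatorname{dist}(s,2\sqrt n\,Z)^2,\qquad \Psi(s)=\int_{[-1,1]^n}V(s-u)\,du.$$

Both functions are convex and continuously differentiable. The gradient $\nabla V(s)$ is a normal of $2\sqrt n\,Z$ at the projection of $s$. Projection is nonexpansive, and the cube has diameter $2\sqrt n$. Therefore, for each $h^j$ in (8), the continuous function

$$u\mapsto\nabla V(s_t-u)^Th^j$$

does not take both signs on the cube.

Its integral is $\nabla\Psi(s_t)^Th^j$, which is nonpositive by (4) and (8). The function is thus nonpositive on the whole cube, and in particular at $u=s_t^*$. By convexity,

$$V(\tilde s_t)-V(\tilde s_{t-1})\le\nabla V(\tilde s_t)^T(p_t-p_t^*)\le0.$$

Since $V(0)=0$, the error stays in $2\sqrt n\,Z$. Using $m\ge n$, we obtain

$$\|s_t\|\le1+2\sqrt n\,4^{n-1}2^{m(2^n-2)}\le2^{(m+1)2^n}.\qquad■$$

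### A.2 A Random-Price Adversary

A *block* is a finite sequence of input slots. We write $\Delta s$ for the change of state over a block, and $X=\max_t\|s_t\|$ for the maximum over the whole schedule. The vectors $\theta^\ell$ below are fictitious prices of stored energy.

**Lemma 2:** Let $L\ge1$ be an integer, $g>0$ and $\lambda\ge0$. For integers $|\ell|\le L$, let $\theta^\ell=\theta^0+\ell\delta$ satisfy $\sum_iC_i|\theta_i^\ell|\le\Theta$. Suppose that for each $|\ell|<L$ there are a *trading block* and two *reset blocks*, indexed by $\sigma=\pm1$, such that:

(i) every feasible schedule has $(\theta^\ell)^T\Delta s\le\lambda X$ over the trading block;

(ii) every feasible schedule has $(\theta^{\ell+\sigma})^T\Delta s\le-g$ over reset block $\sigma$;

(iii) the trading block followed by either reset block has a feasible schedule from $0$ to $0$ with $\|s_t\|\le1$ throughout.

Then every causal controller has, on some admissible input made of at most $L^2$ such pairs of blocks,

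$$\mathbb EX\ge\frac{gL^2}{2(\Theta+\lambda L^2)}.$$

*Proof.* Start at $\ell_0=0$. In round $j$, present the trading block for $\ell_{j-1}$. Then draw an independent uniform sign $\sigma_j$, present the corresponding reset block, and set $\ell_j=\ell_{j-1}+\sigma_j$. Stop at the first round $\tau$ with $|\ell_\tau|=L$ or $\tau=L^2$. By (iii), every outcome is admissible.

Let $W_j$ be the value $(\theta^{\ell_j})^Ts$ of the controller's state after round $j$. Let $s'_j$ be its state after the trading block of that round. By (i) and (ii),

$$W_j\le W_{j-1}+\lambda X+\sigma_j\delta^Ts_j'-g.$$

Both $s_j'$ and the event $\{\tau\ge j\}$ are determined before $\sigma_j$ is drawn. Summing and taking expectations gives

$$-\Theta\,\mathbb EX\le\mathbb EW_\tau\le\lambda L^2\,\mathbb EX-g\,\mathbb E\tau.$$

We have $\mathbb E\tau=\mathbb E\ell_\tau^2\ge L^2\,\mathbb P(|\ell_\tau|=L)$, and also $\mathbb E\tau\ge L^2\,\mathbb P(\tau=L^2)$. One of these two events always occurs, so $\mathbb E\tau\ge L^2/2$. The bound therefore holds on average over the inputs, and hence for one of them. ■

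Inserting $F$ idle slots, with no EV plugged in, before each reset block hides $\sigma_j$ from a forecast of length $F$ during the trading block. The lemma thus also holds against perfect forecasts of any fixed length. Idle slots at the end give all inputs a common length.

We use two constructions on a path feeder.

*Offers.* A slot of *type* $(S,Q)$ has plugged set $S$. Its uncontrolled voltage equals $\underline v$ on $Q$ and the middle of the band elsewhere. Every feasible $p$ then satisfies $(Rp)_q\le0$ for $q\in Q$. Consequently,

$$\theta^Tp\le0\quad\text{if }\theta=R\mu\text{ on }S\text{ for some }\mu\ge0\text{ supported on }Q. \tag{9}$$

Conversely, let $h$ be supported on $S$ with $Rh=0$ on $Q$. All sufficiently small multiples of $h$ are feasible. Repeating the slot often enough lets a schedule move along a straight line by $\zeta h$, for any $|\zeta|\le1$. We call this an *offer* of $h$. The input does not depend on $\zeta$.

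*Resets.* Let $\|z\|\le1$. For each $i$ in turn, plug in only EV $i$ for a large number $\nu$ of slots, with $v^o=\underline v\mathbf 1-z_iR\mathbf e_i/\nu$. The action $p_i=-z_i/\nu$ is feasible, and no larger action is. Hence the state can return from $z$ to $0$ within the reserves, while every feasible schedule has $\Delta s\le-z$.

For nonnegative prices, (ii) and (iii) therefore follow from one condition:

(iv) for each $\sigma$, the trading block has a feasible schedule within the reserves from $0$ to a point $z$ with $(\theta^{\ell+\sigma})^Tz\ge g$.

### A.3 Proof of Theorem 2

The upper bound is Theorem 1 with $n=N$ and $m=2N$. For the lower bound we reuse small batteries recursively, much as memory is reused in [16].

Put $k=N-10$, $M=2^{2^k}$ and $D=2^kM^2$. Define the increasing sequence

$$(c_1,\dots,c_N)=(1,2,\dots,6,\ D,D^2,\dots,D^k,\ D^{k+1},2D^{k+1},3D^{k+1},4D^{k+1}).$$

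Take either $x_i=c_i$ and $C_i=1$, or $x_i=i$ and $C_i=c_i/i$. We work with $\hat s_i=x_is_i$ and $\hat p_i=x_ip_i$. In both cases $\|s\|=\max_i|\hat s_i|/c_i$, and $x_i=i$ for $i\le6$.

A *transfer* slot has type $(\{i,j\},\{N\})$. It imposes $\hat p_i+\hat p_j\le0$ and offers $\mathbf e_i-\mathbf e_j$ in the new coordinates.

A *mixing* slot has type $(\{2,3,6\},\{2,6\})$. It imposes

$$\hat p_2+\tfrac23\hat p_3+\tfrac13\hat p_6\le0,\qquad \hat p_2+\hat p_3+\hat p_6\le0,$$

and offers $\mathbf e_3-\frac12\mathbf e_2-\frac12\mathbf e_6$. For $1\le y'\le y''\le2$, the nonnegative multipliers $\frac32(y''-y')$ and $\frac12(3y'-y'')$ give

$$y''\hat p_2+\tfrac12(y'+y'')\hat p_3+y'\hat p_6\le0. \tag{10}$$

Let $b_0=N-3$ and $b_1=N-2$. Define $F_0(y)=(y+1)/2$ and $F_1(y)=(y+2)/2$ on $[1,2]$. For a binary word $\beta$ of length $r$, let $F_\beta$ apply these maps in the order of the letters. Then

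$$F_\beta(y)=\alpha y+\alpha_0+2\alpha_1,\qquad \alpha=2^{-r},\qquad \alpha_a=\sum_{i:\beta_i=a}2^{i-1-r}\quad(a=0,1),$$

and $\alpha+\alpha_0+\alpha_1=1$.

**Lemma 3:** Let $0\le j\le k$, let $\beta$ have length $2^j$, and let $u,w>6+j$ be distinct buses other than $b_0,b_1$. There is a block $B_j(u,w,\beta)$, which plugs in only $u,w,b_0,b_1$ and buses $i\le6+j$, with two properties.

(a) For every $y\in[1,2]$, every feasible schedule satisfies

$$F_\beta(y)\Delta\hat s_w+y\Delta\hat s_u+\Delta\hat s_{b_0}+2\Delta\hat s_{b_1}\le\lambda_jX,\qquad\lambda_j=(48\cdot2^j-4)D^j.$$

(b) For every $|\zeta|\le D^{j+1}$, some feasible schedule has

$$\Delta\hat s=\zeta(\mathbf e_w-\alpha\mathbf e_u-\alpha_0\mathbf e_{b_0}-\alpha_1\mathbf e_{b_1}).$$

Along it, these four coordinates move monotonically, and each $\hat s_i$ with $i\le6+j$ stays within $c_i$ of its initial value.

*Proof.* Let $j=0$. If $\beta=0$, pair $u$ with bus $2$ and $b_0$ with bus $6$. If $\beta=1$, pair $u$ with bus $6$ and $b_1$ with bus $2$. The block repeats the following sequence $D$ times: a transfer offer for each pair, a mixing offer, and a transfer offer for $\{3,w\}$.

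For (b), in each repetition move $\zeta/(2D)$ into each of buses $2$ and $6$ from its partner. Mix these amounts into $\zeta/D$ at bus $3$, and move that to $w$.

For (a), give $u$ and its partner the weight $y$. Give $b_\beta$ and its partner the weight $1+\beta$, and give $3$ and $w$ the weight $F_\beta(y)$. By (10) and the transfer constraint, the weighted sum of the $\hat s_i$ never increases. The terms for buses $2,3,6$ change by at most $2\cdot2(2+3+6)X=44X=\lambda_0X$.

For $j\ge1$, split $\beta$ into halves $\beta'\beta''$ and let $z=6+j$. The block consists of $D$ repetitions of

$$B_{j-1}(u,z,\beta')\ \text{ followed by }\ B_{j-1}(z,w,\beta'').$$

For (b), use the amounts $2^{-2^{j-1}}\zeta/D$ and $\zeta/D$ in the two sub-blocks. Bus $z$ moves by at most $D^j=c_z$ and then returns. The other changes add up to the required vector, and each coordinate moves in a fixed direction.

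For (a), add the $2D$ inequalities, using $y$ in the first sub-block and $F_{\beta'}(y)$ in the second. Bus $z$ has the same weight $F_{\beta'}(y)\le2$ in all of them. Its terms therefore telescope to a quantity of modulus at most $4D^jX$. Finally, $2D\lambda_{j-1}+4D^j=\lambda_j$. ■

Let $L=M/2$. Assign to $b_0,b_1,N-1,N$ the weights $y_i^\ell=1,\ 2,\ 1,\ \frac32+\ell/M$, respectively, and assign zero to all other buses. Set $\theta_i^\ell=x_iy_i^\ell$.

As $\beta$ ranges over the words of length $2^k$, the number $F_\beta(1)=1+\alpha_1$ takes all values $1+i/M$ with $0\le i<M$. For $|\ell|<L$, choose $\beta$ with $F_\beta(1)=\frac32+\ell/M$, and use $B_k(N-1,N,\beta)$ as the trading block.

Property (a) gives (i) with $\lambda L^2\le12D^{k+1}$. The move in (b) with $\zeta=\sigma D^{k+1}$ stays within the reserves. Its value is zero at level $\ell$ and $g=D^{k+1}/M$ at level $\ell+\sigma$, which gives (iv). With $\Theta=20D^{k+1}$, Lemma 2 yields

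$$\kappa\ge\frac{M/4}{2(20+12)}=2^{\,2^{N-10}-8}.\qquad■$$

### A.4 Proof of Theorem 3(a)

Normalize $R$ so that $Y=R^{-1}$ is the Laplacian of the tree with the substation row and column deleted. Row $i$ of $Y$ has norm at most $2\deg i$. Since $\sum_i\deg i\le2N$, we have $\prod_i2\deg i\le4^N$.

An elementary vector $(Rh,h)=(u,Yu)$ is determined up to scale by the vanishing of $N-1$ independent rows taken from $I$ and $Y$. We may take $u$ to be the vector of signed maximal minors of these rows. It is integral, and $|u|\le4^N$ by Hadamard's inequality. The operator norm of $Y$ is at most $2N$. Hence we can choose $H$ to consist of integer vectors of length at most $\Lambda=2N4^N$. We also close $H$ under negation.

Put $\rho=\sqrt N+G/(2\gamma)$. By (8), optimality in (6) gives $s_t^Th^j\le G|h^j|/(2\gamma)$. Since $|s_t^*|\le\sqrt N$, the increment $\tilde s_t-\tilde s_{t-1}$ is a nonnegative combination of vectors $h\in H$ with

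$$\tilde s_t^Th\le\rho\Lambda. \tag{11}$$

For a linearly independent $J\subset H$, let $\operatorname{vol}J$ be the square root of its Gram determinant, with $\operatorname{vol}\emptyset=1$. Then $1\le\operatorname{vol}J\le\Lambda^{|J|}$. Define

$$r_J=\frac{\rho(3\Lambda)^{|J|}}{\operatorname{vol}J}\ge\rho,\qquad V(s)=\max_J\big[\operatorname{dist}(s,\operatorname{span}J)^2+r_J^2\big].$$

Convex Lyapunov functions of this shape are used for polyhedral hysteresis in [11]. We weight them by volumes to obtain the quadratic exponent.

Let $J$ attain the maximum at $\tilde s_t$, and let $\theta$ be the component of $\tilde s_t$ orthogonal to $J$. Then $2\theta$ is a subgradient of $V$ at $\tilde s_t$. Comparing $J$ with $\emptyset$ gives $|\tilde s_t-\theta|\le r_J$.

Suppose that $h\in H$ and $\theta^Th>0$. Then $d=\operatorname{dist}(h,\operatorname{span}J)$ lies in $(0,\Lambda]$, and $r_{J\cup\{h\}}=3\Lambda r_J/d$. Comparing $J$ with $J\cup\{h\}$ gives

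$$(\theta^Th)^2\ge d^2\big(r_{J\cup\{h\}}^2-r_J^2\big)\ge8\Lambda^2r_J^2.$$

Thus $\tilde s_t^Th\ge(\sqrt8-1)\Lambda r_J>\rho\Lambda$, and $h$ violates (11).

It follows that $\theta^T(\tilde s_t-\tilde s_{t-1})\le0$, so $V(\tilde s_t)\le V(\tilde s_{t-1})$. Therefore $|\tilde s_t|^2\le V(0)\le\rho^2(3\Lambda)^{2N}$. ■

### A.5 Proof of Theorem 3(b)

Surplus EVs can be left unplugged, so assume $N=26k+2$ and $R_{ij}=\min(i,j)$.

*Layout.* Define the knots $q_j=3k+1+4(j-1)$ for $1\le j\le5k+1$, and let $Q=\{q_1,\dots,q_{5k+1},N\}$. The $3k$ buses before $q_1$ are *left registers*. The $3k$ buses strictly between $q_{5k+1}$ and $N$ are *right registers*. The three buses between $q_j$ and $q_{j+1}$ form *cell* $j$.

Let $U$ be the space of functions $\psi=\sum_{q\in Q}\mu_q\min(\cdot,q)$. These are the continuous functions on $[0,N]$ that vanish at $0$ and are affine between consecutive points of $\{0\}\cup Q$. The coefficient $\mu_q$ is the drop in slope at $q$, the slope beyond $N$ being zero.

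A vector $\phi\in\mathbb R^N$ *fits* a set $S$ if it agrees on $S$ with some $\psi\in U$. Let $\mathcal D_S$ be the space of vectors supported on $S$ and orthogonal to $U$. Slots of type $(S,Q)$ offer every vector in $\mathcal D_S$. Moreover, $\mathcal D_S^\perp$ consists exactly of the vectors that fit $S$.

*Arithmetic.* Let $\phi$ vanish on $Q$. Define the *value* of bus $i$ as

- $q_1\phi_i/i$ for a left register;
- $(-1)^{5k}q_1\phi_i/(N-i)$ for a right register;
- $4(-1)^j\phi_i$ for a bus of cell $j$.

For $\psi\in U$, write $y_j=(-1)^{j-1}\psi(q_j)$. By linear interpolation, $\psi$ agrees with $\phi$ at a cell bus of value $\upsilon$ exactly when the following relation holds.

| Bus | Operation | Relation |
|---|---|---|
| $q_j+1$ | triple | $y_{j+1}=3y_j+\upsilon$ |
| $q_j+2$ | keep | $y_{j+1}=y_j+\upsilon/2$ |
| $q_j+3$ | divide | $y_{j+1}=(y_j+\upsilon)/3$ |

A *pass* is a set made of one left register, one bus from each cell, one right register, and bus $N$. The vector $\phi$ fits a pass exactly when its $5k$ operations take the value of the left register to that of the right register.

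Let $M=3^{k^2}$, $\epsilon=M^{-2}$ and $\pi\in\{0,1/M,\dots,(M-1)/M\}$. Give every triple bus the value $\epsilon$, and every keep or divide bus the value $0$. Then "divide, then triple" adds $\epsilon$. Consider three programs.

1. Start from $1$ and divide $2k^2$ times. The result is $\epsilon$.
2. Start from $\pi$ and divide $2k^2$ times. The result is $\epsilon\pi$.
3. Start from $0$ and read the $k^2$ ternary digits of $M\pi$, least significant first. For each digit, add $\epsilon$ that many times and then divide. The result is $\epsilon\pi$, and all intermediate numbers lie in $[0,3\epsilon]$.

Pad each program with keep operations to length $5k^2$, and cut it into $k$ passes. Each of the $3k$ passes receives its own left and right register, allocated independently of $\pi$. Their values are the input and the output of the pass. This defines a vector $\phi^\pi$ that vanishes on $Q$ and has entries of modulus at most $1$. Denote the first left registers of programs 1, 2 and 3 by $b$, $a$ and $o$.

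The vector $\phi^\pi$ fits every set in the following family $\mathcal S_\pi$:

- (F1) $Q\cup\{i\}$, where $i$ is a keep bus, a divide bus, or $o$;
- (F2) the $3k$ passes, and the all-keep passes that join the output register of a pass to the input register of the next pass in its program;
- (F3) for each cell, the pass from $o$ to the final register of program 1 that triples in this cell and keeps in all others;
- (F4) the set made of $N$ and the final registers of programs 2 and 3.

In each case the interpolant can be chosen with $|\psi|\le1$. Every linear piece has length at least $4$, so $|\mu_q|\le1$. By (9), every feasible action in a slot of type $(S,Q)$ with $S\in\mathcal S_\pi$ satisfies

$$(R\mathbf 1_Q+\phi^\pi)^Tp\le0. \tag{12}$$

*The clairvoyant's move.* We claim that

$$d=\frac{\mathbf e_a}a-\pi\frac{\mathbf e_b}b-(1-\pi)\frac{\mathbf e_{q_1}}{q_1}\ \in\ \sum_{S\in\mathcal S_\pi}\mathcal D_S. \tag{13}$$

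It suffices to show that $d^T\phi=0$ whenever $\phi$ fits all sets in $\mathcal S_\pi$. For $\psi\in U$, the ratio $\psi(i)/i$ is constant on $(0,q_1]$, so $d\perp U$. After subtracting a member of $U$, we may therefore assume that $\phi$ vanishes on $Q$.

Let $\upsilon_a,\upsilon_b$ be the values of $a,b$ under $\phi$. By (F1), the keep buses, the divide buses and $o$ have value zero. By (F2), programs 1 and 2 end with $\epsilon\upsilon_b$ and $\epsilon\upsilon_a$. By (F3), every triple bus has value $\epsilon\upsilon_b$, so program 3 ends with $\epsilon\upsilon_b\pi$. Now (F4) gives $\upsilon_a=\pi\upsilon_b$. This is $d^T\phi=0$, which proves (13).

Write $d=\sum_Sh_S$ with $h_S\in\mathcal D_S$. The trading block cycles $\nu$ times through offers of the vectors $h_S/(2\nu)$. Since $\|d\|\le1$, for large $\nu$ a schedule can reach either of $\pm d/2$ within the reserves.

*Prices.* Let $\chi^\pi$ be the restriction of $\phi^\pi$ to the $2k$ registers of program 3. Then $\sum_i|\chi_i^\pi|\le6k\epsilon$, and $\phi^\pi-\chi^\pi$ is affine in $\pi$. Set

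$$L=\frac{M-1}2,\qquad \pi=\frac{L+\ell}M,\qquad \theta^\ell=R\mathbf 1_Q+\phi^\pi-\chi^\pi.$$

These prices are nonnegative, and we may take $\Theta=N^3$. By (12), condition (i) holds with $\lambda=12k\epsilon$, so $\lambda L^2\le3k\le N^3$.

For the vector $d$ of level $\ell$,

$$(\theta^{\ell+\sigma})^T\frac{\sigma d}2=\frac1{2Mq_1}\ge\frac1{2MN},$$

which gives (iv). Since $L\ge M/3$, Lemma 2 yields $\kappa\ge M/(72N^4)$. ■

### A.6 Proof of Theorem 4

Let $P(V)$ be the vector of right-hand sides in (7), and let $\pi\in[1.98,2.02]$. On the voltage band, the function

$$P_1+\pi P_2=V_1-2V_1^2+(1+\pi)V_1V_2-\pi V_2^2$$

decreases in $V_2$. It is therefore maximized at $V_2=0.95$ and $V_1=V_\pi$, where

$$V_\pi=\frac{1+0.95(1+\pi)}4\in[0.957,0.968].$$

Let $P^\pi$ be the consumption at this point. Replacing $V_\pi$ by $V_\pi+\eta$ changes $P_2$ by $0.95\eta$ and $P_1+\pi P_2$ by $-2\eta^2$.

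Take $\pi_\ell=2+\ell/(50L)$, $\theta^\ell=(1,\pi_\ell)$ and $\nu=100L$, with $L$ large enough that $1/\nu\le\overline p$. The trading block has $\nu$ slots with load $P^{\pi_\ell}$ and both EVs plugged in. It satisfies (i) with $\lambda=0$.

Using $\eta=\sigma/(3\nu)$ in every slot moves the state along a straight line to a point $z$ with

$$z_2=\frac{0.95\,\sigma}3,\qquad z_1+\pi_\ell z_2=-\frac2{9\nu}.$$

Hence $\|z\|\le1$, the ratings are respected, and

$$(\theta^{\ell+\sigma})^Tz=\frac{0.95}{150L}-\frac2{900L}\ge\frac1{250L}=:g.$$

Reset block $\sigma$ has $\nu$ slots with load $P^{\pi_{\ell+\sigma}}+z/\nu$ and both EVs plugged in. The action $-z/\nu$ is feasible there and maximizes $(\theta^{\ell+\sigma})^Tp$. This gives (ii) and (iii).

With $\Theta=3.02$, Lemma 2 yields $\mathbb EX\ge L/1600$ on an admissible input of length at most $200L^3$. Taking $L=\lfloor(T/200)^{1/3}\rfloor$ and padding with idle slots completes the proof. ■
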